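# Learning Trajectories Certify Generalization Exactly When They Are Rigid

Claude

*Autonomous unpublished manuscript*

## Abstract

Many generalization measures are computed from an optimizer's path: its geometry, its loss curve, its gradient norms and its gradient variance. We determine the best guarantee that this information can give for each individual trajectory. Consider bounded $\beta$-smooth losses, convex or not, and a full-batch gradient method with arbitrary learning rates. The smallest test loss that can be certified from $n$ samples is of order
$$\text{training loss}+\beta\Phi^2+1/n,$$
up to a constant factor in $\beta$ and under a mild condition on the first gradient. The *flexibility* $\Phi$ measures how far two congruent copies of the trajectory can separate, and is computed by a semidefinite program. For the lower bound, we construct a learning problem that reproduces the observed run exactly and attains this test loss. As an application, a trajectory that looks like gradient descent on a convex quadratic certifies generalization up to training time of order $\log^2 n$, and in general no longer.

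## 1 Introduction

The size of a hypothesis space says little about the generalization of overparameterized models, and even algorithm-dependent uniform convergence can be uninformative [15]. Attention has therefore moved to the training process. Stability theory [4, 12] asks how much the output changes when one sample is replaced. For nonconvex losses its worst-case estimate grows exponentially with training time, regardless of what happened during the run.

Fu et al. [10] proposed reading generalization from the run itself. They asked for bounds that adapt to the trajectory and need no knowledge of the distribution beyond the training set. Their complexity measure combines the training loss, the gradient norm and the trace of the gradient covariance, and it tracks the generalization error in experiments. Their theorem, however, needs small learning rates and an assumption on the population gradient. Related bounds contain other unobserved terms, such as mutual information.

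This paper asks how much a trajectory can certify without such terms. We answer this separately for each trajectory, with matching upper and lower bounds.

### 1.1 Our Contribution

- We define the flexibility of a trajectory and prove a test-loss bound in terms of it. The bound needs no convexity, injected noise, population quantity or restriction on learning rates.
- We prove a converse for each observed run. Every valid bound based on the same information is at least as large, up to constants and a constant factor in $\beta$.
- We find a threshold of order $\log^2 n$ for quadratic trajectories. Beyond it, a short, low-dimensional trajectory with coherent gradients can have vanishing training loss and constant test loss.

## 2 Related Work

**Generalization Theories.** Gastpar et al. [11] show that generalization bounds cannot be uniformly tight in overparameterized settings. Litman and Guo [13, Theorem E.7] exhibit two networks with identical training trajectories and different predictions at a test point, showing that a smoothness assumption is necessary. We fix the smoothness class and identify the best attainable guarantee for each observation. This is close in spirit to the a posteriori guarantees of Campi and Garatti [5], where the observation is a number of support constraints.

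**Generalization Analysis for Gradient Methods.** Information-theoretic analyses [16, 17] involve gradient statistics along the path, together with population quantities. Geometric bounds [19, 2, 22] use dimensions or topological summaries, together with mutual information. Clerico et al. [8] obtain a computable bound from Hessians and the density of a random initialization, for learning rates at most $1/(2\beta)$. Chen et al. [7] study gradient flow through a kernel integrated along the path. Chatterjee [6] argues that agreement among per-sample gradients explains generalization. To our knowledge, no earlier trajectory bound has a matching converse for each trajectory.

## 3 Generalization Bound

Let $\mathcal P_\beta$ be the class of problems $(f,\mu)$, in any dimension $d$, for which each $f(\cdot,z):\mathbb R^d\to[0,1]$ has a $\beta$-Lipschitz gradient. For $S\sim\mu^n$, write $F_S$ and $F_\mu$ for the empirical and population risks. Write $\Sigma(w)$ for the empirical covariance of the per-sample gradients, normalized by $1/n$.

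An algorithm produces iterates $J_0,\dots,J_T$. We condition on its internal randomness and its initial point, both independent of $S$, and translate so that $J_0=0$. Measurability is assumed throughout. Set
$$F_t=F_S(J_t),\qquad v_t=\nabla F_S(J_t),\qquad s_t=\sqrt{\operatorname{Tr}\Sigma(J_t)}.$$
We consider runs with $v_0\ne0$. The *noise scale* $N_t=1+s_t^2/\|v_t\|^2$ is the factor that appears in the complexity of [10]:
$$\mathcal C(J_T)=\frac2{\sqrt n}\sum_{t<T}(F_t-F_{t+1})\sqrt{N_t}.$$

### 3.1 Information along a Learning Trajectory

**Definition 3.1.** The *record* $R_S$ of a run consists of $(F_t,s_t)_{t\le T}$ and all inner products among the vectors $(J_t,v_t)_{t\le T}$.

The record determines $\mathcal C(J_T)$. It also determines the path up to a rigid motion, and hence its length and all its Euclidean fractal or topological summaries.

Every record arising from $\mathcal P_\beta$ satisfies the following for all $t,u$, the last line by Lemma A.1:
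$$
\begin{gathered}
\|v_t-v_u\|\le\beta\|J_t-J_u\|,\qquad |s_t-s_u|\le\beta\|J_t-J_u\|,\\
\big|F_t-F_u-\tfrac12\langle v_t+v_u,J_t-J_u\rangle\big|\le\tfrac\beta2\|J_t-J_u\|^2,\\
\|v_t\|^2+s_t^2\le2\beta\min\{F_t,1-F_t\}.
\end{gathered}\tag{1}
$$
We call a record *$\beta$-admissible* if it satisfies (1).

A *span method* sets $J_{t+1}=\sum_{u\le t}h_{t,u}v_u$, with coefficients that may depend on the record up to time $t$. Examples are gradient descent (GD) with any learning rates, momentum and normalized GD.

**Definition 3.2.** Fix an algorithm and $\delta\in(0,1/2]$. A function $\mathcal B$ of the record is a *valid bound* for $\mathcal P_\beta$ if
$$\Pr\{F_\mu(J_T)>\mathcal B(R_S)\}\le\delta$$
on every problem in $\mathcal P_\beta$. Let $U_\beta(R)$ be the infimum of $\mathcal B(R)$ over valid bounds.

Our objective is to determine $U_\beta(R)$.

### 3.2 The Optimal Generalization Bound

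**Definition 3.3 (Flexibility).** For $\kappa>0$ and $\mathcal T\subseteq\{1,\dots,T\}$, let
$$\Phi_{\mathcal T}(\kappa)=\kappa\|J_T\|+\max_B\|BJ_T\|,$$
where the maximum is over linear maps $B$ on the span of the record such that
$$\|B\|_{\rm op}\le1,\qquad Bv_0=0,\qquad \|Bv_t\|\le\beta\big(\|BJ_t\|+\kappa\|J_t\|\big)\quad(t\in\mathcal T).\tag{2}$$
The *flexibility* of the record is $\Phi=\Phi_{\{1,\dots,T\}}(\kappa_0)$, where $\kappa_0=\sqrt{N_0}/n$.

**Remark 3.4.** Think of $2B$ as the difference between two placements of the trajectory in space. Constraint (2) allows their gradients to differ only as much as smoothness and one changed sample permit. The trajectory is *rigid* if this forces their endpoints to be close.

Flexibility is computed by a semidefinite program in $M=B^\top B$. Maximize $J_T^\top MJ_T$ subject to $0\preceq M\preceq I$, $Mv_0=0$ and
$$v_t^\top Mv_t\le\beta^2\big(J_t^\top MJ_t+2\kappa\|J_t\|y_t+\kappa^2\|J_t\|^2\big),\qquad y_t^2\le J_t^\top MJ_t.$$
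The matrix has at most $2T+1$ rows, whatever the number of parameters. Flexibility is nondecreasing in $\kappa$, and replacing $B$ by $B/\lambda$ gives
$$\Phi_{\mathcal T}(\lambda\kappa)\le\lambda\Phi_{\mathcal T}(\kappa)\qquad(\lambda\ge1).\tag{3}$$

**Theorem 3.5.** Let $R$ be a $\beta$-admissible record, and put $\Psi=F_T+\beta\Phi^2+1/n$.

**(a)** For every algorithm and every problem in $\mathcal P_\beta$,
$$\mathbb E\big[F_\mu(J_T)\mathbf 1\{R_S=R\}\big]\le2F_T+64\beta\Phi^2+\frac1n.$$

**(b)** Suppose that $2\le N_0\le n/2$ and that $R$ obeys the recursion of a given span method. There is a problem in $\mathcal P_{24\beta}$, of dimension $O(Tn^2)$, on which this method satisfies, with probability at least $3/4$,
$$R_S=R\qquad\text{and}\qquad F_\mu(J_T)\ge\frac{\min\{1,\Psi\}}{250}.$$

Consequently, under the conditions of (b),
$$U_\beta(R)\le\frac{64}{\delta}\,\Psi\qquad\text{and}\qquad U_{24\beta}(R)\ge\frac{\min\{1,\Psi\}}{250}.\tag{4}$$

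**Remark 3.6.** The condition on $N_0$ concerns only the initial point. It says that the per-sample gradients fluctuate by at least the size of their mean, and that the mean exceeds its sampling noise. Part (b) applies to any such run, including one that actually generalizes well.

**Proof Sketch.** The full proof is in Appendix A.

**Step 1.** Two runs with the same record differ by an orthogonal map $Q$. If their samples differ in one point, a small correction of $(I-Q)/2$ satisfies (2).

**Step 2.** Draw $n+1$ points, and consider the leave-one-out runs that have record $R$. Their endpoints are close by Step 1, and each was trained on the points omitted by the others. This gives (a).

**Step 3.** For (b), use the optimal $B$ to assign a differently placed copy of the trajectory to every possible sample. Constraint (2) makes all the copies consistent with one smooth loss. Their endpoints are at distance $\Omega(\Phi)$ from the other copies, which leaves room to raise the loss of unseen points.

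**Technical Novelty.** A feasible $B$ describes just one pair of diverging runs. The main step turns it into an i.i.d. problem in which exponentially many runs diverge from one another, while each reproduces the prescribed geometry, losses and gradient variances exactly.

Several ingredients come from earlier work. Encoding samples by separated vectors is standard in lower bounds [9, 1, 14]. Optimizing over Gram matrices subject to smoothness is the idea behind performance estimation [21]. We use the convex-envelope extension of [3], and exchangeability and moment arguments of the kind used in [5].

**Compared with Previous Works.**

| Method | Needed beyond the record | Role of the learning rate |
|---|---|---|
| Nonconvex stability recursion [12] | Regularity constants | Factor $\prod_t(1+\eta_t\beta)$ |
| Fu et al. [10] | Population gradient ratio, subset gradients | Must be small |
| Neu et al. [16] | Population gradients and sensitivities | Enters the bound |
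| Clerico et al. [8] | Hessians, initialization density | At most $1/(2\beta)$ |
| This paper | Regularity constants | Enters only through the record |

The upper bound in (4) treats one record at a time. The next theorem gives a single bound that can be evaluated after training. Call $\mathcal T$ *$p$-regular* for a run if
$$\|v_0\|\ge2^{-p}\sqrt\beta,\qquad 2^{-p}\le\sqrt\beta\,\|J_t\|\le2^p\quad(t\in\mathcal T\cup\{T\}).$$

**Theorem 3.7.** Fix integers $K\ge1$ and $p\ge\log_2(n+T)$, and let $k=\lceil68K^2p+\ln(1/\delta)\rceil$. Consider any algorithm and any problem in $\mathcal P_\beta$. With probability at least $1-\delta$, every $p$-regular $\mathcal T$ with $|\mathcal T|\le K$ satisfies
$$F_\mu(J_T)\le12F_T+24\beta\,\Phi_{\mathcal T}\!\left(\frac{6k\sqrt\beta}{n\|v_0\|}\right)^2+\frac{6k}{n}.$$

The proof is in Appendix B.

### 3.3 Analysis

#### 3.3.1 The Cost of a Single Bound

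Taking $K=T$ retains every constraint. By (3), the flexibility in Theorem 3.7 is then at most $(6k\sqrt\beta/G_0)\Phi$, where $G_0^2=\|v_0\|^2+s_0^2$. Thus, when $G_0$ is of order $\sqrt\beta$, one computable bound is optimal on all regular records covered by (4), up to factors polynomial in $T$, $p$ and $\ln(1/\delta)$.

For long runs, one can choose a few informative times after seeing the trajectory. The number of steps then enters $k$ only logarithmically.

#### 3.3.2 Other Local Measurements

The construction has two further properties, proved in Appendix A.4.

First, every training loss can be made affine near every iterate. The run then has zero measured sharpness throughout.

Second, the problem has a twin in $\mathcal P_{24\beta}$ with the same record, the same per-sample losses and the same inner products among all per-sample gradients. The twin's test loss is at most
$$2F_T+48\beta\kappa_0^2\|J_T\|^2+\frac1{8n}.$$
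When $\beta\Phi^2$ is much larger than this, one problem generalizes and the other does not, although all these measurements agree.

## 4 Examples

We now evaluate flexibility for GD with constant learning rate $\eta$. Write $\tau=\eta\beta T$ for the training time. Proofs are in Appendix C.

### 4.1 Rigid Trajectories

**Proposition 4.1.**

**(a)** For every $K\le T$ and $c\in\mathbb R^K$,
$$\Phi_{\{1,\dots,K\}}(\kappa)\le\Big\|J_T-\sum_{t=1}^Kc_tJ_t\Big\|+\kappa\Big(\|J_T\|+(1+\eta\beta)^K\|c\|_1\max_{t\le K}\|J_t\|\Big).$$

**(b)** Suppose that $v_t=(I-\eta H)^tv_0$ for some $0\preceq H\preceq\beta I$, and that $1/(\eta\beta)$ and $\tau$ are positive integers. For every integer $K\ge1$,
$$\Phi\le\Big(10e^{-K^2/(4\tau)}+2\cdot9^K\kappa_0\Big)\|J_T\|.$$
In particular, if $N_0\le n$ and $\tau=o(\log^2n)$, then $\Phi=o(\|J_T\|)$.

Part (a) with $K=T$ recovers the exponential stability estimate. With $K\ll T$, it applies to a long and possibly unstable run whose endpoint is nearly a moderate linear combination of its early iterates.

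Part (b) assumes only that the *observed gradients* look quadratic. The loss may be nonconvex. This observation extends the certifiable time from order $\log n$ to order $\log^2n$.

### 4.2 Flexible Trajectories

The order $\log^2n$ cannot be improved.

**Proposition 4.2.** Let $n\ge4$, $q=4\lceil\log_2(n+1)\rceil$, $\eta\beta\le1$ and $\tau\ge4q^2$. There is a $\beta$-admissible record whose iterates, gradients and losses come from GD on a convex quadratic in $\mathbb R^q$, such that
$$N_t=2\ \text{ for all }t,\qquad F_T\le q/\tau^2,\qquad \beta\|J_T\|^2=1,\qquad \Phi\ge\|J_T\|/3.$$
Its path has length at most $\sqrt{q/\beta}$.

**Corollary 4.3.** There is a problem in $\mathcal P_{24\beta}$ on which, with probability at least $3/4$, GD has this record and
$$\mathcal C(J_T)\le3/\sqrt n,\qquad F_S(J_T)\le q/\tau^2,\qquad F_\mu(J_T)\ge1/2250.$$

This follows directly from Theorem 3.5(b). It shows that $\mathcal C(J_T)$ alone is not a generalization bound for smooth losses. The theorem of [10] has additional factors, one of which depends on the population gradient.

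Taking $\tau=\Theta(\log^2n)$ rules out more. No polynomial in training time, path length, path dimension and noise scale, divided by a positive power of $n$, bounds the generalization error over this class. This holds however small the learning rate is.

## 5 Limitation

The characterization is for the test loss up to constants, so it is most informative at small training loss. Its two sides use smoothness constants that differ by a factor of 24, and flexibility can depend exponentially on that constant. We have not determined the least cost of treating all records at once.

The upper bounds apply to every algorithm, including mini-batch SGD, but the converse is proved for full-batch span methods. The constructed losses are not standard neural networks. Bounds that use an architecture, convexity or higher-order regularity can do better.

## 6 Conclusion

For smooth losses, the generalization guarantee contained in a trajectory's record is determined by its training loss and its flexibility. A rigid trajectory with small training loss certifies small test loss at any learning rate. A flexible one is reproduced exactly by a problem with large test loss. Any guarantee for such a run must therefore use information beyond its geometry, losses and gradient variances.

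## Appendix A: Proof of Theorem 3.5

### A.1 Comparing Two Runs

The first lemma is the usual self-bounding property [20].

**Lemma A.1.** If $f:\mathbb R^d\to[0,1]$ is $\beta$-smooth, then
$$\|\nabla f\|^2\le2\beta\min\{f,1-f\}\le\beta,\qquad f(w')\le2f(w)+\beta\|w-w'\|^2.$$

*Proof.* Apply the descent inequality with step $1/\beta$ to the nonnegative functions $f$ and $1-f$. This gives the first claim. Smoothness then gives $f(w')\le\big(\sqrt{f(w)}+\sqrt{\beta/2}\,\|w-w'\|\big)^2$, which implies the second. ∎

Write $u_t=v_t-v_0$, so that $\|u_t\|\le\beta\|J_t\|$.

**Lemma A.2.** Let $S,S'$ differ, as multisets, by at most $k$ replacements. Use primes for the run on $S'$. Suppose that $\|Q\|_{\rm op}\le1$, $\xi\in[0,1]$ and
$$\|v_0'-Qv_0\|\le\xi\|v_0\|,\qquad \|u_t'-Qu_t\|\le\xi\beta\|J_t\|\quad(t\in\mathcal T),$$
$$\|J_t'-QJ_t\|\le\xi\|J_t\|\quad(t\in\mathcal T\cup\{T\}).$$
Then $\|J_T-J_T'\|\le2\Phi_{\mathcal T}(\kappa)$, where the flexibility is that of $R_S$ and
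$$\kappa=\frac{\|v_0-v_0'\|}{\|v_0\|}+\frac{2k}n+2\xi.$$

*Proof.* Fix $t\in\mathcal T$. The vector $u_t$ is the average of $\nabla f(J_t,z)-\nabla f(0,z)$ over $S$. Separate the common samples from the replaced ones, and use $\|J_t'\|\le2\|J_t\|$:
$$\|u_t-u_t'\|\le\beta\|J_t-J_t'\|+\frac{3k}n\beta\|J_t\|.$$
Hence the contraction $B_0=(I-Q)/2$ satisfies
$$\|B_0u_t\|\le\beta\|B_0J_t\|+\Big(\frac{3k}{2n}+\xi\Big)\beta\|J_t\|.$$
Let $P$ be the orthogonal projection onto $v_0^\perp$, and put $B=B_0P$. Then
$$\omega:=\|B-B_0\|_{\rm op}=\frac{\|B_0v_0\|}{\|v_0\|}\le\frac12\Big(\frac{\|v_0-v_0'\|}{\|v_0\|}+\xi\Big).$$
Since $Bv_t=Bu_t$,
$$\|Bv_t\|\le\beta\|BJ_t\|+\Big(2\omega+\frac{3k}{2n}+\xi\Big)\beta\|J_t\|.$$
Thus $B$ satisfies (2). Finally,
$$\|J_T-J_T'\|\le2\|BJ_T\|+(2\omega+\xi)\|J_T\|\le2\Phi_{\mathcal T}(\kappa).\qquad∎$$

### A.2 The Upper Bound

Draw $z_1,\dots,z_{n+1}$ independently. Let $S^i$ omit $z_i$, let $J_T^i$ be its final iterate, and put $\mathcal I=\{i:R_{S^i}=R\}$. Since $z_i$ is independent of $S^i\sim\mu^n$,
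$$\mathbb E\big[F_\mu(J_T)\mathbf 1\{R_S=R\}\big]=\frac1{n+1}\,\mathbb E\sum_{i\in\mathcal I}f(J_T^i,z_i).\tag{5}$$

Suppose that $\mathcal I$ is nonempty. Put $g_i=\nabla f(0,z_i)$, and choose $j\in\mathcal I$ minimizing $\|g_j\|$. With $G_0=\sqrt{N_0}\|v_0\|$, the record of $S^j$ gives $\sum_{i\ne j}\|g_i\|^2=nG_0^2$.

For $i\in\mathcal I\setminus\{j\}$, the two runs have equal Gram matrices, so Lemma A.2 applies with $k=1$ and $\xi=0$. Their initial gradients differ by at most $2\|g_i\|/n$. By (3),
$$\|J_T^i-J_T^j\|\le2\lambda_i\Phi,\qquad \lambda_i=2\Big(1+\frac{\|g_i\|}{G_0}\Big),\qquad \sum_{i\ne j}\lambda_i^2\le16n.$$
Lemma A.1 now gives
$$\sum_{i\in\mathcal I}f(J_T^i,z_i)\le1+\sum_{i\ne j}\Big(2f(J_T^j,z_i)+4\beta\lambda_i^2\Phi^2\Big)\le1+2nF_T+64n\beta\Phi^2.$$
Together with (5), this proves (a). By Markov's inequality, the function equal to $64\Psi/\delta$ at $R$ and to $1$ elsewhere is a valid bound. This proves the first half of (4). ∎

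### A.3 The Lower Bound

We use the following form of the construction in [3].

**Lemma A.3.** Let $\Lambda>0$. Let $\mathcal L$ be a family of constants and quadratics with Hessian $-\Lambda I$, containing $0$. Let $\mathcal U$ be a family of constants and quadratics with Hessian $\Lambda I$, containing $1$. If $l\le u$ for all $l\in\mathcal L$ and $u\in\mathcal U$, then some $\Lambda$-smooth function lies between $\sup\mathcal L$ and $\inf\mathcal U$.

*Proof.* Put $\theta(w)=\Lambda\|w\|^2/2$ and $\varphi=\inf_{u\in\mathcal U}(u+\theta)$. Each convex conjugate $(u+\theta)^*$ is $1/(2\Lambda)$-strongly convex. So is their supremum $\varphi^*$, which is finite because $\varphi\ge\theta$. Hence $\varphi^{**}$ is convex and $2\Lambda$-smooth.

Each $l+\theta$ is convex and below $\varphi$, so $l+\theta\le\varphi^{**}\le\varphi$. The function $\varphi^{**}-\theta$ therefore lies between the two families. It is $\Lambda$-smooth by co-coercivity of $\nabla\varphi^{**}$. ∎

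**Step 1: The distribution.** Let $m=4n^2$. Give mass $1/(8n)$ to a point $\star$ with $f(\cdot,\star)\equiv1$, and spread the remaining mass uniformly over $[m]$. Drawing $\star$ and repeating an element of $[m]$ each have probability at most $1/8$. So with probability at least $3/4$, the sample is an $n$-element subset of $[m]$. Below, $S,S'$ denote such subsets.

Choose unit vectors $a_S$ in dimension $O(n\log n)$ such that
$$0\le\langle a_S,a_{S'}\rangle\le3/4\qquad(S\ne S').$$
To obtain them, take normalized random sign vectors in dimension $\lceil17n\ln m\rceil$. By Hoeffding's inequality and a union bound over at most $m^{2n}$ pairs, all their inner products are at most $1/2$ with positive probability. Append a coordinate $1$ to each vector and divide by $\sqrt2$.

Let $(e_z)$ be the standard basis of $\mathbb R^m$, and put $\bar e_S=n^{-1}\sum_{z\in S}e_z$. Then $\|\bar e_S\|^2=1/n$, and $\|\bar e_S-\bar e_{S'}\|\ge\sqrt2/n$ for $S\ne S'$.

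**Step 2: A copy of the trajectory for each sample.** Let $E$ be the span of the record. Choose a maximizer $B:E\to E$ in the definition of $\Phi$. Replacing it by $(B^\top B)^{1/2}$, we may assume that it is symmetric. Set
$$\nu=\sqrt{\frac n{n-1}},\qquad c=\frac{\nu s_0}{\|v_0\|},\qquad \hat v=\frac{v_0}{\|v_0\|}.$$
The condition on $N_0$ gives
$$c\ge\nu,\qquad N_0/2\le c^2\le N_0\le n/2.\tag{6}$$
Thus $A=\big((1-c^2/n)I-B^2/2\big)^{1/2}$ is well defined, and
$$V_Sx=Ax\ \oplus\ (c\,x\otimes\bar e_S)\ \oplus\ (2^{-1/2}Bx\otimes a_S)$$
is an isometry from $E$ into a space of dimension $O(Tn^2)$.

For $z\in S$, we prescribe that $f(\cdot,z)$ has value $F_t$ at $x_{S,t}=V_SJ_t$, with gradient
$$g^z_{S,t}=V_Sv_t+\big(0\oplus\nu s_t\,\hat v\otimes(e_z-\bar e_S)\oplus0\big).\tag{7}$$
The second term in (7) has norm $s_t$, is orthogonal to the range of $V_S$, and averages to zero over $z\in S$. The prescribed gradients therefore have mean $V_Sv_t$ and covariance trace $s_t^2$. By (1),
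$$\|g^z_{S,t}\|^2\le2\beta\min\{F_t,1-F_t\}.\tag{8}$$

**Step 3: Consistency.** Fix $z$. For two prescriptions with locations $x,x'$, values $\phi,\phi'$ and gradients $g,g'$, define
$$\Delta=\phi-\phi'-\tfrac12\langle g+g',x-x'\rangle.$$
We claim that every pair satisfies
$$\|g-g'\|\le6\beta\|x-x'\|,\qquad|\Delta|\le5\beta\|x-x'\|^2.\tag{9}$$

Consider the indices $(S,t)$ and $(S',u)$, and put
$$D=\|x_{S,t}-x_{S',u}\|,\qquad \ell=\|J_t-J_u\|,\qquad \rho=\|x_{S,t}-x_{S',t}\|.$$
For unit vectors $a,a'$ with inner product $\alpha\in[0,1]$,
$$\|y\otimes a-y'\otimes a'\|^2=\alpha\|y-y'\|^2+(1-\alpha)\big(\|y\|^2+\|y'\|^2\big).$$
This is at least $\frac12\|y-y'\|^2$ and at least $\frac12\|y\otimes(a-a')\|^2$. Applying it to the last two blocks of $V_S$ gives, for all $S,S'$,
$$\ell\le\sqrt2D,\qquad\rho\le\sqrt2D.\tag{10}$$

*Same sample, different times.* Orthogonality in (7) and admissibility give
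$$\|g-g'\|\le\sqrt2\beta\ell,\qquad|\Delta|\le\beta\ell^2/2.$$

*Same time, different samples.* Here
$$\rho^2=X^2+Y^2,\qquad X=c\|J_t\|\,\|\bar e_S-\bar e_{S'}\|,\qquad Y=2^{-1/2}\|BJ_t\|\,\|a_S-a_{S'}\|.\tag{11}$$
The first block of $g-g'$ vanishes. The second is $(cv_t-\nu s_t\hat v)\otimes(\bar e_S-\bar e_{S'})$. Its first factor vanishes at $t=0$, so (1) and (6) bound that factor by $2c\beta\|J_t\|$. The second block thus has norm at most $2\beta X$.

By (2) and $\kappa_0/\sqrt2\le c/n$, the third block has norm at most
$$\beta Y+\frac{\beta c}n\|J_t\|\,\|a_S-a_{S'}\|\le\beta(Y+X).$$
Hence $\|g-g'\|\le\sqrt6\beta\rho$.

Moreover, $\langle g,x\rangle=\langle g',x'\rangle=\langle v_t,J_t\rangle$. We also have $\langle g,x'\rangle=\langle g',x\rangle$, because both $V_S^\top V_{S'}$ and
$$\langle e_z-\bar e_S,\bar e_{S'}\rangle=1/n-\langle\bar e_S,\bar e_{S'}\rangle$$
are unchanged when $S$ and $S'$ are exchanged. Therefore $\Delta=0$.

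*General pairs.* Number $(S,t),(S',t),(S',u)$ as $1,2,3$. The two cases above and (10) give $\|g_1-g_3\|\le(\sqrt{12}+2)\beta D$. Direct expansion gives
$$\Delta_{13}=\Delta_{12}+\Delta_{23}+\tfrac12\langle g_2-g_3,x_1-x_2\rangle+\tfrac12\langle g_2-g_1,x_2-x_3\rangle.$$
So $|\Delta_{13}|\le(1+\sqrt2+\sqrt6)\beta D^2$, which proves (9).

**Step 4: The loss.** Let $\Lambda=24\beta$ and $\sigma=\min\{1,2\beta\Phi^2/5\}$. For each prescription $(x,\phi,g)$ belonging to $z$, define
$$P^\pm(w)=\phi+\langle g,w-x\rangle\pm\frac\Lambda2\|w-x\|^2.$$
Let $\mathcal U$ consist of $1$ and all the $P^+$. Let $\mathcal L$ consist of $0$, all the $P^-$, and the functions
$$W_S(w)=\sigma-\frac\Lambda2\|w-x_{S,T}\|^2\qquad(S\not\ni z).$$
We check the hypothesis of Lemma A.3. By (8), $P^+\ge0$ and $P^-\le1$. Clearly $W_S\le1$.

For two prescriptions at distance $D$, the minimum over $w$ of the upper parabola of one minus the lower parabola of the other is at least
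$$\frac\Lambda4D^2-\frac{\|g-g'\|^2}{4\Lambda}-|\Delta|\ \ge\ \Big(6-\frac38-5\Big)\beta D^2\ \ge\ 0.\tag{12}$$

It remains to compare $W_S$ with an upper parabola centered at $y=x_{S',u}$, where $z\in S'\setminus S$. By (6), (10), (11) and Cauchy–Schwarz,
$$\|x_{S,T}-y\|^2\ge\frac12\Big(\kappa_0^2\|J_T\|^2+\frac14\|BJ_T\|^2\Big)\ge\frac{\Phi^2}{10}.$$
By (8), $P^+(w)\ge\frac{\Lambda-\beta}2\|w-y\|^2\ge\frac\Lambda4\|w-y\|^2$. Therefore
$$P^+(w)+\frac\Lambda2\|w-x_{S,T}\|^2\ge\frac\Lambda6\|x_{S,T}-y\|^2\ge\sigma,\tag{13}$$
that is, $W_S\le P^+$.

Lemma A.3 now provides a $24\beta$-smooth loss $f(\cdot,z)$ with values in $[0,1]$. It lies between each pair $P^-,P^+$, so it has the prescribed values and gradients. It also satisfies $f(x_{S,T},z)\ge\sigma$ whenever $z\notin S$.

**Step 5: The run.** By induction, the span method visits $x_{S,0},\dots,x_{S,T}$. Indeed, its record so far agrees with $R$, so it uses the same coefficients on the gradients $V_Sv_u$. Hence $R_S=R$.

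Fix $z\in[m]\setminus S$, and write $\phi=f(x_{S,T},z)$. Obtain $S'$ by replacing one element of $S$ with $z$. By (6) and (11),
$$\|x_{S,T}-x_{S',T}\|^2\le2\kappa_0^2\|J_T\|^2+\|BJ_T\|^2\le2\Phi^2.\tag{14}$$
Lemma A.1 gives $F_T\le2\phi+48\beta\Phi^2$. If $\phi<1$, then $\phi\ge\sigma$ implies $\beta\Phi^2\le5\phi/2$. In all cases,
$$\phi\ge\min\{1,F_T+\beta\Phi^2\}/125.$$
The set $[m]\setminus S$ has mass at least $1/2$, and $\star$ contributes a further $1/(8n)$ to the test loss. This proves (b). Since $3/4>\delta$, the second half of (4) follows. ∎

### A.4 The Claims in Section 3.3.2

To make the losses locally affine, extend each prescription affinely to a small ball, and include the parabolas of all points in these balls. Within one ball, $\Delta=0$ and the gradients agree. For distinct centers, (12) is strict, so it persists for small radii. Inequality (8) persists with $2\beta$ replaced by $4\beta$, trivially so if $g=0$. This gives $P^+(w)\ge11\beta\|w-y\|^2$, which leaves strict slack in (13) when $\sigma>0$. When $\sigma=0$, (13) is immediate. There are finitely many centers, so one sufficiently small radius works, and Lemma A.3 applies again.

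For the twin, run the construction with $B=0$ and with $\Phi$ replaced by $\kappa_0\|J_T\|$. The inner products among the vectors (7) do not depend on $B$. The test-loss bound follows from (14) and Lemma A.1. ∎

## Appendix B: Proof of Theorem 3.7

For a $p$-regular set $\mathcal T$, put
$$\kappa=\frac{6k\sqrt\beta}{n\|v_0\|},\qquad Y=2F_T+4\beta\Phi_{\mathcal T}(\kappa)^2+\frac kn.$$
We must show that $F_\mu(J_T)\le6Y$. Only the case $Y\le1$ needs proof.

**Step 1: Labels.** Consider the vectors
$$v_0/\sqrt\beta,\qquad u_t/\sqrt\beta\quad(t\in\mathcal T),\qquad\sqrt\beta J_t\quad(t\in\mathcal T\cup\{T\}).$$
There are at most $r=2K+2$ of them, each of norm at most $2^p$. Express them in their Gram–Schmidt basis, padding with zeros to obtain coordinates in $\mathbb R^r$.

Partition the ball of radius $2^p$ in $\mathbb R^r$ into cells of diameter at most $2^{-p}/n$. A volume estimate shows that $(1+4n4^p)^r\le2^{6pr}$ cells suffice.

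The *label* of $(S,\mathcal T)$ consists of $\mathcal T$, the cells of these vectors, and the power of two $a$ with $Y\le a<2Y$. Since $Y\ge1/n$, there are at most $p+1$ values of $a$. The number of labels is at most
$$(T+1)^K\,2^{6pr^2}(p+1)\le e^{68K^2p}.$$

Suppose that two samples have the same label and differ by at most $k$ replacements. Let $Q$ read coordinates in the first basis and write them in the second. It satisfies the hypotheses of Lemma A.2 with $\xi=1/n$. By Lemma A.1, $\|v_0-v_0'\|\le2k\sqrt\beta/n$ and $\|v_0\|\le\sqrt\beta$. Hence
$$\|J_T-J_T'\|\le2\Phi_{\mathcal T}(\kappa),\tag{15}$$
where the right side belongs to the first run.

**Step 2: Moments.** Fix a label, and let $\mathcal E$ be the set of samples that have it. Draw $n+k$ independent points. For each $k$-subset $I$ of the indices, let $S^I$ omit $I$. Independence gives
$$\mathbb E\big[F_\mu(J_T)^k\mathbf 1\{S\in\mathcal E\}\big]=\binom{n+k}k^{-1}\mathbb E\sum_{I:\,S^I\in\mathcal E}\ \prod_{i\in I}f(J_T^I,z_i).\tag{16}$$
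If the sum is nonempty, choose one of its index sets $I_0$. Put $b_i=1$ for $i\in I_0$. For $i\notin I_0$, put
$$b_i=2f(J_T^{I_0},z_i)+4\beta\Phi_{\mathcal T}(\kappa)^2,$$
using the record of $S^{I_0}$.

By (15) and Lemma A.1, each factor in (16) is at most the corresponding $b_i$. The average of the $b_i$ is at most $a$. By Maclaurin's inequality, the average of $\prod_{i\in I}b_i$ over all $k$-subsets is at most $a^k$.

Thus (16) is at most $a^k$, and Markov's inequality gives
$$\Pr\{S\in\mathcal E,\ F_\mu(J_T)>ea\}\le e^{-k}.$$
Take a union bound over labels and use $ea\le2eY\le6Y$. ∎

## Appendix C: Proofs for Section 4

Write $h=\eta\beta$.

### C.1 Proof of Proposition 4.1

**(a)** Let $\rho=\max_{t\le K}\|J_t\|$. For any feasible $B$ and $t<K$,
$$\|BJ_{t+1}\|+\kappa\rho\le(1+h)\big(\|BJ_t\|+\kappa\rho\big).$$
Hence $\|BJ_t\|\le(1+h)^K\kappa\rho$ for $t\le K$. The claim follows from the triangle inequality and $\|B\|_{\rm op}\le1$.

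**(b)** We use the Chebyshev approximation of a monomial [18]. Let $C_j$ be the Chebyshev polynomials, and let $Y$ be a sum of $\tau$ independent signs. Then $x^\tau=\mathbb E\,C_{|Y|}(x)$. Define
$$P(x)=\mathbb E\big[C_{|Y|}(x)\mathbf 1\{|Y|\le K\}+\mathbf 1\{|Y|>K\}\big]=\sum_jp_jx^j.$$
This polynomial has degree at most $\min\{K,\tau\}$ and satisfies $P(1)=1$. The Chebyshev recurrence gives $\sum_j|p_j|\le3^K$.

For $x\in[0,1]$,
$$0\le1-C_j(x)\le\min\{2,j^2(1-x)\},\qquad 1-x^\tau\ge\tfrac12\min\{1,\tau(1-x)\}.$$
Consequently,
$$0\le P(x)-x^\tau\le2(1-x^\tau)\,\mathbb E\Big[\Big(2+\frac{Y^2}\tau\Big)\mathbf 1\{|Y|>K\}\Big]\le10e^{-K^2/(4\tau)}(1-x^\tau).$$
The last step uses Cauchy–Schwarz, $\mathbb E(2+Y^2/\tau)^2\le11$ and Hoeffding's inequality.

Let $r=1/h$ and $A=(I-\eta H)^r$. Then $0\preceq A\preceq I$ and $J_{jr}=(I+A+\dots+A^{j-1})J_r$. Divide the preceding inequality by $1-x$, extend it by continuity to $x=1$, and apply the spectral theorem:
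$$\Big\|J_T-\sum_jp_jJ_{jr}\Big\|\le10e^{-K^2/(4\tau)}\|J_T\|.$$
The norms $\|J_t\|$ are nondecreasing and $(1+h)^r\le e$. Part (a) therefore gives the stated bound.

If $N_0\le n$, then $\kappa_0\le n^{-1/2}$. Taking $K=\lfloor(\ln n)/5\rfloor$ makes both terms vanish when $\tau=o(\log^2n)$. ∎

### C.2 Proof of Proposition 4.2

**The record.** Index coordinates by the cycle $\mathbb Z_q$, and define
$$(Lx)_j=\tfrac14(2x_j-x_{j-1}-x_{j+1}).$$
The eigenvalues of $L$ are $\lambda_i=\sin^2(\pi i/q)\in[0,1]$. Run GD on
$$F(x)=F_0+a\langle e_0,x\rangle+\tfrac\beta2x^\top Lx,$$
with $a>0$ and $F_0$ chosen below. Then $v_t=ap_t$ and $J_t=-\eta aP_t$, where
$$p_t=(I-hL)^te_0,\qquad P_t=\sum_{u<t}p_u.$$
Each $p_t$ is a probability vector, so $\|P_t\|\ge t/\sqrt q$. Set $s_t=\|v_t\|$. Then $N_t=2$ and $\kappa_0\ge1/n$.

**A feasible map.** Let $|j|$ be the cyclic distance from $0$, and set
$$b_j=q^{-1/2}\min\{1,(2^{|j|}-1)/n\}.$$
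Then $\|b\|\le1$, $b_0=0$ and $b_{j\pm1}\le2b_j+1/(n\sqrt q)$. Hence $-Lb\le b+1/(n\sqrt q)$ coordinatewise, and
$$0\le\langle b,p_t\rangle=h\sum_{u<t}\langle-Lb,p_u\rangle\le h\big(\langle b,P_t\rangle+\kappa_0\|P_t\|\big).$$
Multiplying by $a$ shows that $B=b^\top$ satisfies (2).

**Its value.** Write $P_T=(T/q)\mathbf 1+y$ with $y\perp\mathbf 1$. Use the Fourier basis and $\lambda_i\ge(2\min\{i,q-i\}/q)^2$:
$$\|y\|^2\le\frac1q\sum_{i=1}^{q-1}\frac1{h^2\lambda_i^2}\le\frac{q^3}{8h^2}\sum_{i\ge1}i^{-4}\le\frac{T^2}{100q},$$
where the last step uses $hT\ge4q^2$. At least half the coordinates of $b$ equal $q^{-1/2}$. Therefore
$$\langle b,P_T\rangle\ge0.4\,T/\sqrt q,\qquad\|P_T\|\le1.1\,T/\sqrt q,$$
which gives $\Phi\ge\|J_T\|/3$.

**Admissibility.** Choose $a$ so that $\beta\|J_T\|^2=1$. Since $\|P_T\|\ge T/\sqrt q$, we have $a^2\le\beta q/\tau^2$. The path length is at most $\eta aT\le\sqrt{q/\beta}$.

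Choose $F_0$ so that $F_T=a^2/\beta\le q/\tau^2$. The losses decrease because $h\le1$, and convexity gives
$$F_0-F_T\le\sum_{t<T}\eta\|v_t\|^2\le q/\tau.$$
Thus $F_t\le2q/\tau\le1/2$ and $\|v_t\|^2+s_t^2\le2a^2\le2\beta F_t$. This is the last condition in (1). The others follow from the $\beta$-smoothness of $F$. ∎
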